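\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wT}{\widetilde{T}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Recovery of signals at exactly one measurement per predicted index via prior support information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many structured measurements weighted $l_1$ minimization needs in dimension $N$ when a support estimate has $r$ indices and misses $s$ others. For Gaussian matrices each predicted index costs exactly one measurement, and only the missed ones carry a logarithmic factor. We prove the same law, for almost every estimate, for random partial Fourier and Walsh--Hadamard matrices, for equiangular tight frames of redundancy at least two, and for every tight frame satisfying three checkable conditions. Under an RIP condition of order $2s$ only, $r+O(s\log^4N)+\log^{O(1)}N$ measurements give uniform, stable and robust recovery. If the missed indices and their signs are random, no RIP is needed and $r+(2+o(1))s\log N+\log^{O(1)}N$ measurements suffice. The main step shows that such a frame stays incoherent when random columns are projected out, until only polylogarithmically many dimensions remain.
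\end{abstract}

\section{Introduction}
Compressed sensing seeks a sparse or nearly sparse signal $x\in\C^N$ from data
\begin{align}\label{model}
y=Ax+z,
\end{align}
where $A\in\C^{n\times N}$ has fewer rows than columns and $z$ is noise. The standard decoder is $l_1$ minimization \cite{CT}. Often one also has an estimate $\wT$ of the support, for instance from the previous frame of an image sequence. Vaswani and Lu \cite{VL} and Friedlander et al.\ \cite{FMSY}, among others, use it through the program
\begin{align}\label{wl1}
\underset{x\in\C^N}{\rm minimize}\quad \omega\|x_{\wT}\|_1+\|x_{\wT^c}\|_1
\quad {\rm subject\ to}\quad y-Ax\in\mathcal B .
\end{align}
Here $0\le\omega\le1$, and $\mathcal B$ is one of
\[
\mathcal B^{l_2}(\varepsilon)=\{z:\|z\|_2\le\varepsilon\},\qquad
\mathcal B^{DS}(\varepsilon)=\{z:\|A^*z\|_\infty\le\varepsilon\}.
\]
Most guarantees for (\ref{wl1}) use the restricted isometry property (RIP).

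\begin{Definition}
The constant $\delta_k(A)$ is the supremum of $\big|\|Av\|_2^2-1\big|$ over unit vectors $v$ with at most $k$ nonzero entries.
\end{Definition}

Chen and Li \cite{CL} carried the high order condition of Cai and Zhang \cite{CZ} over to (\ref{wl1}), and Ge, Chen and Ng \cite{GCN1,GCN2} extended their result to weighted $l_p$ minimization. In these theorems a good estimate raises the admissible constant, but the order of the RIP remains proportional to the full sparsity $k$. For Walsh--Hadamard matrices any such hypothesis forces $n\ge ck\log(N/k)$, even when the estimate is perfect.

Gaussian matrices show that prior information can be worth much more. Let $r=|\wT|$, and let $s$ be the number of nonzero entries of $x$ outside $\wT$. Mansour and Saab \cite{MS} proved a Gaussian bound in which only the errors of the estimate carry a logarithm. In fact, for $\omega=0$ the Gaussian count is $r+O(s\log(eN/s))$, with coefficient exactly one in front of $r$. The proof depends on independence of the columns. The matrices that motivated (\ref{wl1}), such as partial Fourier matrices, have no such independence.

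For structured matrices the known results are further from this law. The bounds of Adcock \cite{Ad} for orthonormal systems keep a logarithmic factor on the whole support. For random supports, Tropp \cite{Tr} and Cand\`es and Plan \cite{CP} reach sparsity of order $n/\log N$ in incoherent tight frames. Chen et al.\ \cite{CZJ} recently reached a constant fraction of $n$ for subsampled bounded unitary matrices with $n/N$ fixed. The limiting spectrum of random subframes has been studied in \cite{Fa,HZG,Ku}, but a limiting spectrum does not resolve the range $n-r=o(n)$. When $s=0$ and the rows may be chosen to fit $\wT$, it is known that $r$ rows suffice for polynomially stable interpolation \cite{CD}.

We prove the Gaussian law for a class of tight frames defined by three conditions on the Gram matrix. The matrix is fixed in advance and is not adapted to $\wT$. For all but a fraction $N^{-9}$ of the estimates of size $r$,
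\[
n\ \ge\ r+Cs\log^4N+(C\log N)^C
\]
measurements recover all signals with $s$ missed indices, provided that $\delta_{2s}(A)\le1/5$. For random missed indices and signs, the middle term becomes $(2+o(1))s\log N$ and the RIP hypothesis disappears. Thus the sparsity may come within a polylogarithmic additive term of the number of measurements. We know of no earlier result of this kind for Fourier matrices. Some estimates must be excluded, as we show, and we have not optimized the powers of $\log N$ in the uniform bound.

The proof eliminates the predicted columns one at a time in random order. Random elimination has been analyzed for other purposes by Kyng and Sachdeva \cite{KS} and Chen et al.\ \cite{CETW}, and we follow the process by the differential equation method \cite{Wo}. The difficulty is to find a closed family of statistics to follow. It is closed by the four-cycle density of the squared Gram entries, the quasirandomness statistic of Chung, Graham and Wilson \cite{CGW}, which turns out to be almost a supermartingale.

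Section \ref{s2} contains the notation, the auxiliary lemmas and the earlier results used for comparison. We state our theorems in Section \ref{s3} and prove them in Section \ref{s4}.

\section{Preliminaries}\label{s2}
Throughout, $L=\log N$, $r=|\wT|$, and
\[
m=n-r
\]
is the number of spare measurements. The letters $c,C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. The vector $v_{-\max(s)}$ is obtained from $v$ by deleting its $s$ largest entries in modulus. We write $a_1,\ldots,a_N$ for the columns of $A$, and $A_T$ for the submatrix with columns in $T$. The orthogonal projection onto the orthogonal complement of the range of $A_T$ is $P_T$.

\begin{Definition}\label{reg}
Let $N\ge2n$, and let $A\in\C^{n\times N}$ have unit columns and satisfy $AA^*=(N/n)I$. Put
\[
Y_{ij}=\frac{n|\langle a_i,a_j\rangle|^2}{1-n/N}\quad(i\ne j),\qquad Y_{ii}=0.
\]
For $\Lambda\ge1$, we call $A$ a $\Lambda$-regular frame if
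\begin{align}\label{regeq}
\max_{i,j}Y_{ij}\le\Lambda L,\quad
\max_i\frac1N\sum_jY_{ij}^2\le\Lambda,\quad
\frac1{N^4}\sum_{i,j,k,l}Y_{ij}Y_{jk}Y_{kl}Y_{li}\le1+10^{-4}.
\end{align}
\end{Definition}

Every row of $Y$ has mean one. The first two conditions express incoherence, and the third prevents the frame from splitting into weakly interacting parts. All three can be checked in polynomial time.

\begin{Lemma}[Freedman \cite{Fr}]\label{freed}
Let $\xi_1,\xi_2,\ldots$ be real martingale differences with $|\xi_l|\le R$, whose conditional variances have sum at most $V$. Then for $a>0$,
\[
\mathbb P\Big(\max_l(\xi_1+\cdots+\xi_l)\ge a\Big)\le\exp\Big(-\frac{a^2}{2V+2Ra/3}\Big).
\]
In particular, for real or complex differences, all partial sums are $O(\sqrt{VL}+RL)$ except with probability $N^{-14}$.
\end{Lemma}

\begin{Lemma}[\cite{FR}, Theorem 6.13 and its proof]\label{nsp}
If a complex matrix $B$ has $\delta_{2s}(B)\le1/2$, then for all $v$ and all $|S|\le s$,
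\[
\|v_S\|_2\le0.7\,\|v_{S^c}\|_1/\sqrt s+2\|Bv\|_2 .
\]
\end{Lemma}

The next lemma adapts the sampling estimates of Bourgain \cite{Bo} and Haviv and Regev \cite{HR} to dependent rows. Its proof, given in Section \ref{s4}, uses their level sets and the margin argument of Schapire et al.\ \cite{SFBL}. We write $\zeta\cdot v=\sum_j\zeta_jv_j$.

\begin{Lemma}\label{chain}
Let $\nu,\nu'$ be random measures of mass at most $N$ on $\{\zeta\in\C^N:\|\zeta\|_\infty\le R\}$. Assume that
\begin{align}\label{lap}
\E\exp\big(t\nu(E)-(e^t-1)\nu'(E)\big)\le1
\end{align}
for all real $t$ and Borel sets $E$. For $0<\theta\le1$, with probability at least $1-N^{-12}$, every $v\in\C^N$ satisfies
\[
\Big|\int|\zeta\cdot v|^2\,d(\nu-\nu')\Big|
\le C\theta\int|\zeta\cdot v|^2\,d\nu'+C\theta^{-3}R^2L^3\|v\|_1^2 .
\]
\end{Lemma}

Successive conditioning gives (\ref{lap}) when $\nu$ counts the terms of an adapted sequence and $\nu'$ is the sum of their conditional laws. By \cite[Theorem 4]{Ho}, it also holds when $\nu$ counts a uniform sample drawn without replacement and $\nu'=\E\nu$.

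For comparison we recall the sufficient condition of Chen and Li, in its noiseless form, and the Gaussian benchmark.

\begin{Theorem}[\cite{CL}, Theorem 3.1]\label{tcl}
Let $A$ be real, and let $x\in\mathbb R^N$ have support $T_0$ of size $k$. Write $|\wT|=\rho k$, $|\wT\cap T_0|=\alpha\rho k$ and $\gamma=\omega+(1-\omega)\sqrt{1+\rho-2\alpha\rho}$. Set $d_\omega=1-\alpha\rho+\max\{\alpha,1-\alpha\}\rho$ for $\omega<1$, and $d_1=1$. If
\[
\delta_{tk}(A)<\sqrt{\frac{t-d_\omega}{t-d_\omega+\gamma^2}}\quad\text{for some }t>d_\omega,
\]
then (\ref{wl1}) with $\mathcal B=\{0\}$ recovers $x$ from $Ax$.
\end{Theorem}

In this notation, $r=\rho k$ and $s=(1-\alpha\rho)k$.

\begin{Remark}\label{gauss}
For $\omega=0$ and no noise, (\ref{wl1}) is ordinary $l_1$ minimization for the matrix $P_{\wT}A_{\wT^c}$. If $A$ is a real Gaussian matrix, this is an $m\times(N-r)$ Gaussian matrix in suitable coordinates. Hence $m=O(s\log(eN/s))$ suffices for all signals. For a single signal, with $r\le N/2$ and $1\ll s\ll N$, the threshold is $m\sim2s\log(N/s)$; see \cite{DT} and \cite[Chapter 9]{FR}.
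\end{Remark}

\section{Main results}\label{s3}

\begin{Theorem}\label{t1}
There are absolute constants $C,D$ with the following property. Let $A$ be a $\Lambda$-regular frame, let $r,s\ge1$, and assume that $\delta_{2s}(A)\le1/5$ and
\begin{align}\label{count}
n\ge r+C\Lambda^2s\log^4N+(C\Lambda\log N)^C .
\end{align}
Put $q=\lceil r/s\rceil$. Then all but a fraction $N^{-9}$ of the sets $\wT$ of size $r$ have the following property. For every $0\le\omega\le1/(10q)$, every $x\in\C^N$ and every $z\in\mathcal B=\mathcal B^{l_2}(\varepsilon)$, each minimizer $\widehat x$ of (\ref{wl1}) satisfies
\begin{align}\label{err}
\|(\widehat x-x)_{\wT^c}\|_2+\frac{\|(\widehat x-x)_{\wT}\|_2}{\sqrt q}
\le D\Big(\sqrt{\frac nm}\,\varepsilon+\frac{\|(x_{\wT^c})_{-\max(s)}\|_1}{\sqrt s}\Big).
\end{align}
For $\mathcal B=\mathcal B^{DS}(\varepsilon)$ the same holds with $\sqrt n\,\varepsilon$ in place of $\varepsilon$.
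\end{Theorem}

\begin{Remark}
Without noise, every signal with at most $s$ nonzero entries outside $\wT$ is recovered exactly. The missed indices may depend on $A$ and $\wT$, and any number of the predicted indices may be wrong. If the columns of $A$ are first permuted at random, as in scrambled Fourier sampling, then each prescribed $\wT$ has the stated property with probability at least $1-N^{-9}$.
\end{Remark}

For typical missed indices we obtain the Gaussian constant.

\begin{Theorem}\label{t2}
Let $\Lambda\ge1$, $0<\theta\le1$ and $N\ge N_0(\Lambda,\theta)$. Let $A$ be a $\Lambda$-regular frame with
\[
n\ge r+\max\big\{(2+\theta)s\log N,\ (C\Lambda\log N)^C\big\}.
\]
Choose disjoint sets $\wT,S$ of sizes $r,s$ uniformly at random. Independently of this choice, attach to the elements of $S$ independent identically distributed signs $\sigma_i$ of modulus one and mean zero. Then, with probability at least $1-N^{-\theta/3}$, every $x$ supported in $\wT\cup S$ with these signs on $S$ is the unique minimizer of (\ref{wl1}) for $y=Ax$, $\omega=0$ and $\mathcal B=\{0\}$.
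\end{Theorem}

For $(C\Lambda\log N)^C\le s\le N^{o(1)}$, the number of spare measurements agrees asymptotically with the Gaussian threshold in Remark \ref{gauss}. Both theorems rest on the following fact about frames.

\begin{Theorem}\label{t3}
Let $A$ be a $\Lambda$-regular frame and $m=n-r\ge(C\Lambda\log N)^C$. Let $T$ be a uniformly random set of $r$ columns, and put
\[
B=\sqrt{\frac{n(N-r)}{mN}}\;P_TA_{T^c}.
\]
Each of the following holds with probability at least $1-N^{-10}$.
\begin{description}
\item[{\rm(1)}] The columns of $A_T$ are independent, and every entry of $B^*B-I$ has modulus at most $C\Lambda\sqrt{(\log N)/m}$.
\item[{\rm(2)}] Given $s\ge1$ and $0<\tau\le1/2$ with $\delta_s(A)\le1/2$ and $m\ge C\tau^{-4}\Lambda^2s\log^4N$, we have
$\delta_s(B)\le2\delta_s(A)+\tau$.
\end{description}
\end{Theorem}

\begin{Proposition}\label{p1}
\begin{description}
\item[{\rm(1)}] Let $A$ consist of $n\le N/2$ uniformly chosen distinct rows of the character table of an abelian group of order $N$, divided by $\sqrt n$. If $n\ge C\log N$, then $A$ is $C$-regular with probability at least $1-C/n$. If $n\ge Cs\log^3N$, then $\delta_{2s}(A)\le1/5$ with probability at least $1-N^{-12}$.
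\item[{\rm(2)}] Every equiangular tight frame with $N\ge\max\{2n,23\}$ is $2$-regular. So is every union of at least $23$ mutually unbiased bases. These matrices have $\delta_{2s}\le1/5$ for $s\le\sqrt n/10$.
\end{description}
\end{Proposition}

So for random partial Fourier and Walsh--Hadamard matrices with $n\le N/2$, the count (\ref{count}) is the only hypothesis of Theorem \ref{t1}. Theorem \ref{t2} applies to the explicit matrices in part (2) without the restriction $s\le\sqrt n/10$.

\begin{Remark}
For the Fourier matrices above, take $s$ of order $m/\log^4N$. Inequality (\ref{block}) below then shows that the least singular value of $A_{\wT}$ is at least $cm/(n\log^2N)$, for every $m\ge(C\log N)^C$ and almost every $\wT$. For normalized Gaussian matrices it is of order $m/n$ \cite{RV}. Thus the growth of the noise factor in (\ref{err}) as $r$ approaches $n$ is the Gaussian one, up to logarithms.
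\end{Remark}

The last proposition shows which features of Theorem \ref{t1} cannot be improved.

\begin{Proposition}\label{p2}
\begin{description}
\item[{\rm(1)}] Let $A$ and $\wT$ be arbitrary. If (\ref{wl1}) with $\omega=0$ recovers every signal with at most $2s$ nonzero entries outside $\wT$, then $n\ge r+cs\log\frac{N-r}{4s}$.
\item[{\rm(2)}] The direct sum of two copies of an equiangular frame from Proposition \ref{p1} satisfies the first two conditions in (\ref{regeq}) with $\Lambda=3$. Yet for $m\le n/2$, a random set of $n-m$ of its columns is independent only with probability $O((m+1)/\sqrt n)$.
\item[{\rm(3)}] For $k\ge2$, every matrix formed by $n<\frac k4\log_2(N/k)$ Walsh--Hadamard rows has $k$ dependent columns.
\end{description}
\end{Proposition}

By part (2), incoherence alone is not enough. By part (3), exceptional sets $\wT$ cannot be avoided. Part (3) also gives $\delta_k\ge1$, so that Theorem \ref{tcl} does not apply to these matrices for any $t$, $\omega$ or $\alpha$.

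\section{Proofs}\label{s4}
We first describe the elimination process. Draw indices one at a time, uniformly and without replacement. Suppose that $n-d$ have been drawn and that their columns are independent. Let $P$ project onto the orthogonal complement of these columns, and let $U$ be the set of undrawn indices. We call this \emph{state $d$}, and set
\[
M=|U|=N-n+d,\qquad\beta=\frac dM,\qquad\eta=\sqrt{\frac{1-\beta}d},\qquad\Pi=\frac nNA_U^*PA_U .
\]
The numbers $M,\beta,\eta$ are not random. They satisfy $M\ge N/2$, $\beta\le1/2$ and $1/(2d)\le\eta^2\le1/d$. Since $PA_UA_U^*P=(N/n)P$, the matrix $\Pi$ is an orthogonal projection of rank $d$. Define $e$, $Z$ and $Y$ by
\[
\Pi_{ii}=\beta(1+e_i),\qquad\Pi_{ij}=\beta\eta Z_{ij}\ \ (i\ne j),\qquad Z_{ii}=0,\qquad Y_{ij}=|Z_{ij}|^2 .
\]
In state $n$ we have $e=0$, and $Y$ is the matrix of Definition \ref{reg}.

Write $\Av$ for an average over $U$. A kernel such as $Y$ acts by $(Yf)_i=\Av_jY_{ij}f_j$ on the space with norm $\|f\|=(\Av|f|^2)^{1/2}$. Products, traces and norms of kernels refer to these operators. From $\Pi^2=\Pi$ and $\|\Pi-{\rm diag}\,\Pi\|_{2\to2}\le1$ we obtain $\Av e=0$ and
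\begin{align}
\Av_jY_{ij}&=(1+e_i)\Big(1-\frac{\beta e_i}{1-\beta}\Big),\label{id1}\\
\eta\Av_pZ_{ip}Z_{pj}&=\frac{1-\Pi_{ii}-\Pi_{jj}}d\,Z_{ij}\qquad(i\ne j),\label{id2}\\
\|Z\|&\le1/(d\eta)\le\sqrt{2/d}.\label{id3}
\end{align}
Let $p$ be the next index drawn, and mark state $d-1$ by a prime. If $\Pi_{pp}>0$, the new column is independent of the old ones and $\Pi'_{ij}=\Pi_{ij}-\Pi_{ip}\Pi_{pj}/\Pi_{pp}$. For distinct $i,j\ne p$ this reads
\begin{align}
1+e_i'&=\frac\beta{\beta'}\Big(1+e_i-\frac{\eta^2Y_{ip}}{1+e_p}\Big),
&\frac\beta{\beta'}&=1+\eta^2+O(d^{-2}),\label{up1}\\
Z_{ij}'&=b\Big(Z_{ij}-\frac{\eta Z_{ip}Z_{pj}}{1+e_p}\Big),
&b^2&=1+\frac{1-3\beta}d+O(d^{-2}),\label{up2}
\end{align}
where $b>0$ and $b^2=\frac d{d-1}(1-\frac1M)^3$.

Put $\kappa_i=\Av_jY_{ij}^2$, $\Theta=\tr Y^4$ and $K=C_1\Lambda\sqrt L$. Call state $d$ \emph{good} if, for all $i,j\in U$,
\begin{align}\label{good}
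|e_i|\le K/\sqrt d,\qquad|Z_{ij}|\le K,\qquad\kappa_i\le12\Lambda,\qquad\Theta\le1+3\cdot10^{-4}.
\end{align}

\begin{Lemma}\label{key}
There are absolute constants $C_1,C_2$ such that, if $A$ is $\Lambda$-regular and $m\ge K^{C_2}$, then all states $n,n-1,\ldots,m$ are good with probability at least $1-N^{-11}$.
\end{Lemma}

\begin{proof}
We write $O_*(u)$ for a quantity bounded by $K^Cu$. By taking $C_2$ large we make each of the finitely many terms $O_*(m^{-1/2})$ below smaller than any prescribed absolute constant. The constants in $O(\cdot)$ do not depend on $C_1$.

In a good state, (\ref{id1}) shows that all row means of $Y$ are $1+O(K/\sqrt d)$. Hence $\|Y\|\le1+O(K/\sqrt d)$. Let $J$ be the constant kernel $1$ and $Y_0=Y-J$. The operator $Y_0J$ has rank at most one and norm $O(K/\sqrt d)$. Expanding $\tr(J+Y_0)^4$ gives $\Theta=1+\tr Y_0^4+O(K/\sqrt d)$. Since $7^{-4}>4\cdot10^{-4}$,
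\begin{align}\label{gap}
\|Y_0\|\le1/7 .
\end{align}

Each statistic $F$ that we follow is attached to a set $H$ of at most two indices. Let $\E_*F'$ be the mean of $F'$ over $p\in U\setminus H$, and put $\xi=F'-\E_*F'$. We set $\xi=0$ if $p\in H$, if $H\not\subset U$, or if the present or an earlier state is not good. The variables $\xi$ are martingale differences. We shall apply Lemma \ref{freed} to at most $N^3$ sums of them, with deterministic weights and deterministic $V,R$. We work on the event, of probability at least $1-N^{-11}$, that all these bounds hold.

State $n$ is good. We show that if all states $l>d$ are good, then so is state $d$. Each step below starts with a one-step computation that is valid in any good state.

\medskip
\emph{Step 1: the diagonal.} Use (\ref{up1}), (\ref{id1}) and $(1+e_p)^{-1}=1-e_p+O(K^2/d)$. Since $\eta^2\beta/(1-\beta)=1/M$, we find
\[
\E_*e_i'=\Big(1+\frac1M\Big)e_i+\eta^2(Ye)_i+O(K^2/d^2).
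\]
Therefore $f=(M/N)e$ satisfies $\E_*f_i'=f_i+\eta^2(Yf)_i+O(K^2/d^2)$. The corresponding $\xi$ is $O(K^2/d)$ and has conditional variance $O(\Lambda/d^2)$. Summing over the steps gives, for every $i$ undrawn in state $d$,
\begin{align}\label{fsum}
f_i^{(d)}=\sum_{l>d}\eta_l^2\big(Y^{(l)}f^{(l)}\big)_i+O\big(\sqrt{\Lambda L/d}\big).
\end{align}
Let $F_d=(N^{-1}\sum_i|f_i^{(d)}|^2)^{1/2}$, with the sum over the undrawn indices. As $\Av f=0$, we have $Yf=Y_0f$. So (\ref{gap}) and (\ref{fsum}) give
\[
F_d\le\sum_{l>d}\frac{F_l}{7l}+C\sqrt{\Lambda L/d}.
\]
Since $\sum_{l>d}l^{-3/2}\le2/\sqrt d$, downward induction yields $F_d\le2C\sqrt{\Lambda L/d}$. Thus
\begin{align}\label{el2}
\|e^{(l)}\|=O\big(\sqrt{\Lambda L/l}\big)\qquad(l\ge d).
\end{align}
Now insert $|(Yf)_i|\le\sqrt{\kappa_i}\,\|f\|$ into (\ref{fsum}). We get $|e_i^{(d)}|=O(\Lambda\sqrt{L/d})$, which is the first bound in (\ref{good}) when $C_1$ is large.

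\medskip
\emph{Step 2: the off-diagonal entries.} By Cauchy--Schwarz, $\Av_pY_{ip}Y_{pj}\le12\Lambda$. Hence omitting the factor $(1+e_p)^{-1}$ in (\ref{up2}) changes the mean by $O(\eta\sqrt\Lambda\,\|e\|)$. From (\ref{id2}) and (\ref{el2}),
\begin{align*}
\E_*Z_{ij}'&=\Big(1+\frac{1-3\beta}{2d}-\frac{1-2\beta}d\Big)Z_{ij}+O\big(\eta\sqrt\Lambda\,\|e\|\big)+O_*(d^{-3/2})\\
&=\Big(1-\frac{\eta^2}2\Big)Z_{ij}+O\big(\Lambda\sqrt L/d\big).
\end{align*}
Here $\xi=O(K^2/\sqrt d)$, with conditional variance $O(\Lambda/d)$. When we solve this linear recursion, a term arising in state $l$ reaches state $d$ with the deterministic weight
\[
\prod_{d<u<l}(1-\eta_u^2/2)\le2(d/l)^{1/4}.
\]
The weighted martingale has $V=O(\Lambda)$ and $R=O(K^2/\sqrt d)$. The weighted errors have sum $O(\Lambda\sqrt L)$, and the initial value has modulus at most $\sqrt{\Lambda L}$. Thus $|Z_{ij}^{(d)}|=O(\Lambda\sqrt L)$, which is the second bound in (\ref{good}).

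\medskip
\emph{Step 3: the fourth moments.} Fix $i$, and put $g_j=Y_{ij}Z_{ji}$. For complex $u,v$ we have
\[
|u-v|^4=|u|^4-4|u|^2\re(\bar uv)+\big[4(\re\bar uv)^2+2|u|^2|v|^2\big]+O\big(|u||v|^3+|v|^4\big),
\]
and the bracket lies between $0$ and $6|u|^2|v|^2$. Applying this to (\ref{up2}) gives
\begin{align}\label{kap}
\kappa_i'=b^4\kappa_i-\frac{4\eta\re\big(Z_{ip}(Zg)_p\big)}{1+e_p}+\eta^2W_p+\frac{\kappa_i-Y_{ip}^2}M+O_*(d^{-3/2}),
\end{align}
where $0\le W_p\le6Y_{ip}\Av_jY_{pj}Y_{ij}$. The fourth term accounts for the removal of $j=p$ from the average, and its average over $p$ is zero.

By (\ref{id3}), $\|Zg\|=O_*(d^{-1/2})$. So $\kappa_i'-\kappa_i$ is $O_*(d^{-1/2})$ and has mean square $O_*(d^{-2})$. For the same reason, the factor $(1+e_p)^{-1}$ affects the mean only by $O_*(d^{-3/2})$. By (\ref{id2}), the second term of (\ref{kap}) then has mean $-4(1-2\beta)\kappa_i/d+O_*(d^{-3/2})$. By (\ref{gap}),
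\[
\Av_pW_p\le6\big((\Av_jY_{ij})^2+\kappa_i/7\big).
\]
Since $2(1-3\beta)-4(1-2\beta)=-2(1-\beta)$, we conclude that
\[
\E_*\kappa_i'-\kappa_i\le\eta^2\big(-2\kappa_i+7+\tfrac67\kappa_i\big)+O_*(d^{-3/2})\le\eta^2(8-\kappa_i).
\]
All partial sums of the martingale are $O_*(m^{-1/2})$. Hence each increment of $\kappa_i$, and each sum of consecutive $\xi$'s, is at most one. The drift is nonpositive while $\kappa_i\ge8$. Starting from the last earlier state with $\kappa_i<8$, or from state $n$ if there is none, we obtain $\kappa_i^{(d)}\le\max\{10,\Lambda+1\}$. This is the third bound in (\ref{good}).

\medskip
\emph{Step 4: the four-cycle density.} For all $i,j\in U$, let $\widetilde Y_{ij}$ be the squared modulus of the right side of (\ref{up2}). Then
\[
b^{-2}\widetilde Y=Y-\frac\eta{1+e_p}G+\frac{\eta^2}{(1+e_p)^2}X,
\]
where $G_{ij}=2\re(Z_{ji}Z_{ip}Z_{pj})$ and $X_{ij}=Y_{ip}Y_{pj}$. The kernel $Y'$ arises from $\widetilde Y$ by deleting the index $p$ and setting the diagonal entries, which are $O_*(1/d)$, to zero. Counting the four-cycles through $p$ gives
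\[
\Theta'=\tr\widetilde Y^4+\frac{4(\Theta-\Theta_p)}M+O_*(d^{-3/2}),\qquad
\Theta_p=\Av_{i,j,k}Y_{pi}Y_{ij}Y_{jk}Y_{kp},
\]
and $\Av_p\Theta_p=\Theta$.

Consider a four-cycle average with $G$ on an edge $ij$ and kernels with entries $O_*(1)$ on the other three edges. Once the other two vertices are fixed, it is a sum of two bilinear forms of $Z$ on vectors with entries $O_*(1)$. By (\ref{id3}) it is $O_*(d^{-1/2})$. We apply this to the terms of $\tr\widetilde Y^4$ containing one or two factors $G$, and get
\[
\Theta'=b^8\Theta-4\eta\tr(GY^3)+4\eta^2\tr(XY^3)+\frac{4(\Theta-\Theta_p)}M+O_*(d^{-3/2}),
\]
together with $\Theta'-\Theta=O_*(1/d)$.

Now average over $p$. The kernel $\Av_pX$ is the operator square $Y^2$. By (\ref{id2}), $\eta\Av_pG_{ij}=2(1-2\beta)Y_{ij}/d+O_*(d^{-3/2})$. Since $4(1-3\beta)-8(1-2\beta)=-4(1-\beta)$,
\[
\E_*\Theta'-\Theta=4\eta^2\big(\tr Y^5-\tr Y^4\big)+O_*(d^{-3/2}).
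\]
We have $\tr Y^5\le\|Y\|\tr Y^4$ and $\|Y\|\le1+O(K/\sqrt d)$, so the drift is at most $O_*(d^{-3/2})$. Summation and Lemma \ref{freed} give $\Theta^{(d)}\le1+10^{-4}+O_*(m^{-1/2})$. This is the last bound in (\ref{good}), and the induction is complete.
\end{proof}

\begin{proof}[Proof of Lemma \ref{chain}]
Apply Markov's inequality to (\ref{lap}) with $t=\pm\log(1+\theta)$. For each $E$ and $u>0$, except with probability $2e^{-u}$,
\begin{align}\label{cmp}
\nu(E)\le(1+\theta)\nu'(E)+2u/\theta,\qquad\nu'(E)\le(1+\theta)\nu(E)+2u/\theta .
\end{align}
By scaling we may assume $R=1$ and $\sum_j(|\re v_j|+|{\rm Im}\,v_j|)=1$. Then $v$ is the mean of a random coordinate vector multiplied by $\pm1$ or $\pm{\rm i}$. Put $\lambda_l=(1+\theta)^{-l}$. Let $l_0=O(L/\theta)$ be the least integer with $\lambda_{l_0}^2\le1/N$.

For $l\ge1$, let $v^{(l)}$ be the average of $k_l=\lceil16\theta^{-2}\lambda_l^{-2}\log(4N)\rceil$ independent copies of this random vector. Hoeffding's inequality gives, for each $\zeta$,
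\[
\mathbb P\big(|\zeta\cdot(v^{(l)}-v)|>\theta\lambda_l/2\big)\le1/N .
\]
The vector $v^{(l)}$ lies in a set of at most $(4N)^{k_l}$ points that does not depend on $v$, and $k_l\ge l$. So with probability at least $1-N^{-12}$, (\ref{cmp}) holds with $u=13k_l\log(4N)$ for all $l$ and all possible sets $E=\{|\zeta\cdot v^{(l)}|>\lambda_l\}$.

On this event, write $F(\lambda)=\nu(|\zeta\cdot v|>\lambda)$, and define $F'$ from $\nu'$ in the same way. Averaging (\ref{cmp}) over $v^{(l+1)}$, and using that the masses are at most $N$, gives
\[
F(\lambda_l)\le(1+\theta)F'(\lambda_{l+2})+C\theta^{-3}\lambda_l^{-2}L^2 .
\]
Moreover $\lambda_{l-1}^2-\lambda_l^2=(1+\theta)^6(\lambda_{l+2}^2-\lambda_{l+3}^2)\le3\theta\lambda_l^2$. Hence
\[
\int|\zeta\cdot v|^2d\nu\le1+\sum_{l=1}^{l_0}(\lambda_{l-1}^2-\lambda_l^2)F(\lambda_l)
\le(1+\theta)^7\int|\zeta\cdot v|^2d\nu'+C\theta^{-3}L^3 .
\]
The same holds with $\nu$ and $\nu'$ exchanged, and the lemma follows.
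\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
In state $m$ we have $B^*B=\Pi/\beta$, so part (1) follows from Lemma \ref{key}.

For part (2), suppose that all states are good. Let $v$ be an $s$-sparse unit vector supported outside $T$. In state $d$, with next index $p$, put
\[
Q_d=\frac{v^*\Pi v}\beta,\qquad u_d=\Big|\sum_jZ_{pj}v_j\Big|^2,\qquad\bar u_d=\Av_i\Big|\sum_jZ_{ij}v_j\Big|^2 .
\]
Since $v_p=0$, we have $Q_{d-1}=(\beta/\beta')\big(Q_d-\eta^2u_d/(1+e_p)\big)$. The identity $(\Pi-\beta I)^2=(1-2\beta)\Pi+\beta^2I$ gives
\[
\bar u_d=\frac{\|(\Pi-{\rm diag}\,\Pi)v\|_2^2}{\beta(1-\beta)}
=Q_d-\frac{\beta(Q_d-1)}{1-\beta}+O\Big(\frac{K(1+Q_d)}{\sqrt d}\Big).
\]
Therefore $\Delta_d=(M/N)(Q_d-1)$ satisfies
\begin{align}\label{delta}
\Delta_{d-1}=\Delta_d+\frac{M-1}N\,\eta^2(\bar u_d-u_d)+O\big(Kd^{-3/2}(1+Q_d+u_d)\big).
\end{align}

Group the steps into blocks $d_*<d\le\min\{2d_*,n\}$, where $d_*=m,2m,4m,\ldots$. In each block apply Lemma \ref{chain} to the adapted vectors
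\[
\zeta_d=\sqrt{(M-1)/N}\;\eta\,(Z_{pj})_j .
\]
They are extended by zero outside $U$, and set to zero once a state fails to be good. We take $R=K/\sqrt{d_*}$ and $\theta=(sK^2L^3/d_*)^{1/4}\le1$. Except with probability $N^{-11}$, the conclusion holds in all blocks and for all $v$.

Suppose that $|\Delta|\le1$ at the start of a block, so that $Q\le3$ there. Within the block $v^*\Pi v$ decreases, and $\beta$ drops by a factor of at most two. So $Q_d\le6$ and $\bar u_d=O(1)$ throughout. Since $\|v\|_1^2\le s$, Lemma \ref{chain} shows that the middle terms of (\ref{delta}) have sum $O(\theta)$ over the block, and that $\sum u_d/d=O(1)$. The error terms then have sum $O(K/\sqrt{d_*})=O(\theta)$.

The values of $\theta$ form a geometric sequence with sum $O((sK^2L^3/m)^{1/4})$. We start from $|\Delta_n|\le\delta_s(A)\le1/2$. By the hypothesis on $m$ and induction over the blocks, $|\Delta|$ stays below one and $|\Delta_m-\Delta_n|\le\tau/2$. Hence
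\[
\big|\|Bv\|_2^2-1\big|=|Q_m-1|\le2|\Delta_m|\le2\delta_s(A)+\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Draw $\wT$ in random order, and cut it into consecutive blocks $H_1,\ldots,H_q$ of prescribed sizes at most $s$. Each of $\wT$ and $\wT\setminus H_l$ is a uniformly random set of its size. By Theorem \ref{t3}(2) with $\tau=1/10$, all $q+1$ projected matrices have $\delta_{2s}\le1/2$, except with probability $N^{-9}$. Their normalizing factors are at most $\sqrt{n/m}$.

For $h\in\C^N$, put $v=h_{\wT^c}$ and $E=\sqrt{n/m}\,\|Ah\|_2$. Lemma \ref{nsp}, applied to these matrices, gives
\begin{align}
\|h_{H_l}\|_2&\le0.7\|v\|_1/\sqrt s+2E&&(1\le l\le q),\label{block}\\
\|v_S\|_2&\le0.7\|v_{S^c}\|_1/\sqrt s+2E&&(S\subset\wT^c,\ |S|\le s).\label{off}
\end{align}
Now let $h=\widehat x-x$. Let $S$ index the $s$ largest entries of $x_{\wT^c}$, and put $\sigma=\|(x_{\wT^c})_{-\max(s)}\|_1$. Optimality of $\widehat x$, (\ref{block}) and $\omega q\le1/10$ imply
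\[
\|v_{S^c}\|_1\le\|v_S\|_1+\omega\|h_{\wT}\|_1+2\sigma
\le\|v_S\|_1+0.07\|v\|_1+0.2\sqrt s\,E+2\sigma .
\]
By (\ref{off}), $\|v_S\|_1\le0.7\|v_{S^c}\|_1+2\sqrt s\,E$. Since $0.93>1.07\cdot0.7$, these two inequalities give $\|v\|_1=O(\sigma+\sqrt s\,E)$.

Apply (\ref{off}) to the $s$ largest entries of $v$, and use $\|v_{-\max(s)}\|_2\le\|v\|_1/\sqrt s$. This gives $\|v\|_2=O(\sigma/\sqrt s+E)$. Summing the squares in (\ref{block}) gives the same bound for $\|h_{\wT}\|_2/\sqrt q$. Finally, $\|Ah\|_2\le2\varepsilon$ in the $l_2$ case. In the Dantzig selector case, tightness gives $\|Ah\|_2^2=(n/N)\|A^*Ah\|_2^2\le4n\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Here $o(1)$ refers to $N\to\infty$ with $\Lambda,\theta$ fixed. Draw first $\wT$ and then $S$, revealing each sign with its index. Since $m-s=(1-o(1))m$, Lemma \ref{key} shows that all states down to $m-s$ are good, except with probability $N^{-11}$.

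We build the least norm dual certificate of Fuchs \cite{Fu} one index at a time. Extend $\Pi$ by zeros, so that $\Pi=(n/N)A^*PA$. Start with $w=0$ in state $m$. When $p\in S$ is drawn, put
\[
w'=w+(\sigma_p-w_p)\,\Pi_{\cdot p}/\Pi_{pp}.
\]
Then $w$ stays in the range of $A^*$, vanishes on $\wT$, and equals the signs on the part of $S$ already drawn. Each increment is orthogonal to the ranges of all later projections. So the increments are mutually orthogonal, and $\Pi w=0$ in every state.

Stop the process if a state is not good, or if $|w_j|\ge1$ for some $j\in U$. Before stopping, each increment has squared norm at most $4/\Pi_{pp}$. Hence $\Av|w|^2=O(s/m)=o(1)$. For $j\in U\setminus\{p\}$,
\[
w_j'-w_j=\eta(\sigma_p-w_p)Z_{jp}/(1+e_p)=O(K/\sqrt m)=o(1/L).
\]
The relation $\Pi w=0$ gives $\eta\Av_pZ_{jp}w_p=-(1+e_j)w_j/M$. As $\E\sigma_p=0$, the mean of the increment over $\sigma_p$ and $p\ne j$ is $O(K/m)$. The total drift is thus $O(sK/m)=O(\Lambda/\sqrt L)=o(1)$. The mean square of the increment is at most
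\[
(1+o(1))\,\eta^2\Av_p(1+|w_p|^2)Y_{jp}\le\frac{1+o(1)}m,
\]
because $\Av_p|w_p|^2Y_{jp}\le(\kappa_j\Av|w|^2)^{1/2}=o(1)$.

Center the increments as in Lemma \ref{key}. Apply Lemma \ref{freed} to their components in $\lceil L\rceil$ equally spaced directions of $\C$, with $V=(1+o(1))/((2+\theta)L)$, $R=o(1/L)$ and $a=1-o(1)$. The probability that some undrawn coordinate reaches modulus one is at most
\[
N\lceil L\rceil\,N^{-1-\theta/2+o(1)}\le N^{-\theta/3}-N^{-11}.
\]

Outside the two exceptional events, $|w_j|<1$ for all $j\notin\wT\cup S$, and the columns in $\wT\cup S$ are independent. Let $h\ne0$ satisfy $Ah=0$. Then $\langle w,h\rangle=0$, and $h$ does not vanish outside $\wT\cup S$. Therefore
\[
\|(x+h)_{\wT^c}\|_1-\|x_{\wT^c}\|_1\ge\sum_{j\notin\wT\cup S}\big(|h_j|-\re(\bar w_jh_j)\big)>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
(1) Let $\Omega$ be the set of rows, let $\chi_l$ be the characters, and put $\beta=n/N$ and $g(l)=\sum_{x\in\Omega}\chi_l(x)$. The matrix $A$ is a tight frame with unit columns, and $Y_{ij}=|g(j-i)|^2/(n(1-\beta))$ for $i\ne j$. For $l\ne0$, Hoeffding's inequality for sampling without replacement \cite{Ho} gives $\mathbb P(|g(l)|>u\sqrt n)\le4e^{-u^2/4}$. This yields the first condition in (\ref{regeq}).

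For the second, let $F(\Omega)=N^{-1}\sum_{l\ne0}|g(l)|^4$, so that $\E F=O(n^2)$. Let $\Omega_0$ be a random set of $n-1$ rows, with character sums $g_0$, and let $x$ be uniform outside $\Omega_0$. Then
\[
F(\Omega_0\cup\{x\})-F(\Omega_0)=\frac4N\re\sum_{l\ne0}|g_0(l)|^2\,\overline{g_0(l)}\,\chi_l(x)+O(n).
\]
By Parseval's identity in $x$ and the bound $\E|g_0(l)|^6=O(n^3)$, this difference has mean square $O(n^3/N+n^2)=O(n^2)$. The chain that swaps a random element of $\Omega$ with a random outside element has spectral gap $N/(n(N-n))\ge1/n$ \cite{DS}. Its Poincar\'e inequality gives ${\rm Var}\,F=O(n^3)$. By Chebyshev's inequality, the second condition holds except with probability $O(1/n)$.

For the third, $Y/N$ is a convolution matrix with eigenvalues
\[
\mu_u=\frac{|\Omega\cap(\Omega+u)|-\beta n}{n(1-\beta)},\qquad\mu_0=1.
\]
For $u\ne0$, the intersection has mean $\beta n+O(1)$ and changes by at most two under a swap. Lemma \ref{freed}, applied to its Doob martingale, gives $\max_{u\ne0}\mu_u^2=O(L/n)$ except with probability $N^{-13}$. The second condition says that $\sum_u\mu_u^2=O(1)$. Hence $\sum_u\mu_u^4=1+O(L/n)$, as required.

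The RIP statement is Lemma \ref{chain} for the rows of $A$, with $R=n^{-1/2}$ and a small constant $\theta$.

(2) For an equiangular tight frame, $Y_{ij}=N/(N-1)$ for all $i\ne j$, and the last expression in (\ref{regeq}) equals $1+(N-1)^{-3}$. For $k$ mutually unbiased bases, $Y_{ij}$ equals $k/(k-1)$ between different bases and zero within a basis, and that expression equals $1+(k-1)^{-3}$. In both cases the coherence is at most $n^{-1/2}$, so $\delta_{2s}\le2s/\sqrt n$ by Gershgorin's theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
(1) The columns in $\wT$ must be independent, so $P_{\wT}A_{\wT^c}$ has rank at most $n-r$. Ordinary $l_1$ minimization with this matrix recovers all $2s$-sparse vectors. A real matrix with $N-r$ columns and this property has rank at least $s\log\frac{N-r}{4s}/\log9$ \cite[Theorem 10.11]{FR}. Separating real and imaginary parts at most doubles the rank.

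(2) Here $Y_{ij}$ equals $2N/(N-2)$ for distinct columns in the same summand, and zero otherwise. This gives the two conditions. An independent set has at most $n/2$ columns in each summand. So the number of chosen columns in the first summand must lie in an interval of length $m$. This number is hypergeometric, with all point probabilities $O(n^{-1/2})$.

(3) Write $N=2^a$, and let $2^l$ be the largest power of two not exceeding $k$. Suppose that every $k$ columns are independent. The indicator of an affine subspace of $\mathbb F_2^a$ of codimension $l$ has $2^l$ nonzero Walsh coefficients. Hence the row set meets every such subspace.

Split $\mathbb F_2^a$ into $2^{l-1}$ parallel affine subspaces of dimension $a-l+1$. Within each of them the rows cannot lie in one hyperplane, since they would miss the complementary hyperplane. So each contains at least $a-l+2$ rows, and $n\ge2^{l-1}(a-l+2)\ge\frac k4\log_2(N/k)$.
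\end{proof}

\end{document}
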